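# THE COST OF EXTRACTING THE REAL EIGENVALUES OF A GAUSSIAN MATRIX BY SHIFTED SOLVES

Claude

*Autonomous unpublished manuscript*

**Abstract.** The fast method of Gu, Mengi, Overton, Xia, and Zhu for the distance to uncontrollability extracts the real eigenvalues of a $q\times q$ matrix by shifted linear solves. Its average cost of $O(\sqrt q)$ solves rests on the assumption that the eigenvalue closest to a shift can be found with a bounded number of solves. We ask how many solves the extraction really takes. For a matrix with independent real $N(0,1/q)$ entries, we prove that the optimal expected number, in exact arithmetic, has order $\min\{q,\sqrt{q\log(q/\delta)}\}$. Here $\delta\le1/2$ is the admissible probability of error, and the required accuracy lies between a fixed inverse power of $q$ and $(q\log q)^{-1/2}$. The lower bound holds for every adaptive randomized algorithm that sees the matrix only through products and solves with arbitrary complex shifts, without access to the transpose. The upper bound is attained with real shifts and one right-hand side. Thus $O(\sqrt q)$ closest eigenvalue computations suffice for these matrices, but $O(\sqrt q)$ solves do not.

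**Key words.** real eigenvalue extraction, shift-and-invert, rational Krylov method, query complexity, real Ginibre ensemble, distance to uncontrollability

**AMS subject classifications.** 65F15, 65Y20, 60B20, 93B05

## 1. Introduction

Given $X\in\mathbb C^{q\times q}$, a shift $\nu\in\mathbb C$, and a vector $u\in\mathbb C^q$, a *shifted solve* is the computation of

$$y=(X-\nu I)^{-1}u. \tag{1.1}$$

For some structured matrices, (1.1) is far cheaper than a computation of the spectrum. If only the real eigenvalues are wanted, it is then natural to look for them by means of (1.1) alone.

This situation arises in estimating the distance to uncontrollability of a linear system of order $n$. The algorithms of Gu [13] and of Burke, Lewis, and Overton [5] repeatedly need the real eigenvalues of a problem of size $q=2n^2$. Gu, Mengi, Overton, Xia, and Zhu [14] replaced that problem by a matrix $\mathcal A$ for which (1.1) costs $O(n^3)$ operations. They scanned the real axis by a divide and conquer search, each step of which finds the eigenvalue closest to a real shift. They proved that the search takes $O(\sqrt q)$ steps on average if the eigenvalues are independent and uniformly distributed in a disk.

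To arrive at a cost of $O(n^4)$ they made one more assumption, namely that each step needs only a constant number of solves. Inverse iteration and Arnoldi's method carry no such guarantee. On the other hand, the solves made at one shift say something about the spectrum near the others, so a better method might recover the loss. This raises the question of whether *any* method can extract the real eigenvalues of a typical matrix with $O(\sqrt q)$ solves.

The question requires a model for the whole matrix. We take $X$ with independent real $N(0,1/q)$ entries, the real Ginibre ensemble. Its eigenvalues are asymptotically uniform in the unit disk, and on average about $\sqrt{2q/\pi}$ of them are real [11, 12].

A *query* is either a product $Xu$ or a solve (1.1). The latter is answered by "singular" if $\nu$ is an eigenvalue. An *algorithm* chooses its queries and its output by arbitrary Borel rules from the previous answers and a random seed, and it has no other access to $X$. A list $\hat\lambda_1\le\dots\le\hat\lambda_\ell$ is *$\varepsilon$-correct* if $X$ has exactly $\ell$ real eigenvalues $\lambda_1\le\dots\le\lambda_\ell$ and $|\hat\lambda_i-\lambda_i|\le\varepsilon$ for all $i$. Let $\mathcal Q(q,\varepsilon,\delta)$ be the infimum of the expected number of queries over all algorithms whose output is $\varepsilon$-correct with probability at least $1-\delta$. Both the probability and the expectation refer to $X$ and the seed.

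In this paper we prove that, for fixed $p>1/2$ and large $q$,

$$\mathcal Q(q,\varepsilon,\delta)=\Theta\Big(\min\big\{q,\sqrt{q\log(q/\delta)}\big\}\Big) \tag{1.2}$$

uniformly in $0<\delta\le1/2$ and $q^{-p}\le\varepsilon\le(q\log q)^{-1/2}$. The answer to the question is therefore no. Indeed, an algorithm limited to $o(\sqrt{q\log q})$ queries succeeds with probability tending to zero. This covers block, rational Krylov, and contour integral methods that do not use the transpose. Informally, after $t\sqrt q$ queries a short piece of the real axis still hides an eigenvalue with probability $e^{-O(t^2)}$, and there are about $\sqrt q/t$ pieces.

The main contribution is the lower bound. The closest earlier results that we know concern matrix-vector products alone. Simchowitz, El Alaoui, and Recht [16] and Braverman et al. [4] treated extreme eigenpairs of symmetric random matrices, using the fact that the unobserved part of the matrix keeps a distribution of the original type. Chewi et al. [6] reduced adaptive algorithms to block Krylov methods. Dereziński, Epperly, and Meyer [7] developed both techniques for general linear systems. Shifted solves call for a different argument, since each one reweights the unobserved part of the matrix by a determinant. We handle these weights with a rank-one modification that moves only a small group of eigenvalues. As for upper bounds, Banks, Garza-Vargas, and Srivastava [2] gave a rigorous analysis of shifted inverse iteration for nonnormal matrices. We are not aware of an earlier proof of either half of (1.2).

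In section 2 we revisit the divide and conquer search and collect facts about Gaussian matrices. In section 3 we present a search that attains (1.2). The lower bound is proved in section 4, and section 5 discusses the scope of the results.

## 2. Divide and conquer and Gaussian matrices

**2.1. Divide and conquer.** On an interval $[l,r]$, the search of [14, Algorithm 4] finds the eigenvalue $\lambda$ closest to the midpoint $\nu$. If $|\lambda-\nu|\ge(r-l)/2$, it stops. Otherwise it records $\lambda$ if $\lambda$ is real, and it calls itself on $[l,\nu-|\lambda-\nu|]$ and $[\nu+|\lambda-\nu|,r]$. The initial interval is $[-D,D]$.

The analysis in [14] uses independence of the eigenvalues, which fails in our model. The following bound does not need it. Let $N(w)$ be the number of eigenvalues with $|\operatorname{Re}\lambda|\le D$ and $|\operatorname{Im}\lambda|<w$.

**LEMMA 2.1.** *For every matrix and every $w>0$, the search makes at most $2N(w)+2D/w+1$ closest eigenvalue computations.*

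*Proof.* To each call that does not stop, assign the closed disk with center $\nu$ and radius $|\lambda-\nu|$. It lies in the open disk with diameter $[l,r]$, and it misses the corresponding open disks of the two subintervals. Hence the assigned disks are pairwise disjoint. Each contains an eigenvalue, so at most $N(w)$ have radius less than $w$. At most $D/w$ have radius at least $w$. These calls are the internal nodes of a full binary tree, and the bound follows. ∎

**2.2. Gaussian matrices.** Let $G=\sqrt q\,X$ have independent real $N(0,1)$ entries. Its eigenvalues are almost surely simple. We write $\Lambda(\cdot)$ for the spectrum and $\|\cdot\|$ for the 2-norm. The eigenvector condition number $\kappa(\cdot)$ is the least condition number of a diagonalizing similarity. We use four known facts.

*Correlations* [3, 11, 12, 17]. The real eigenvalues of $G$ have intensity at most $1$ per unit length. Define

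$$\mathcal K(z,z')=\frac{z-z'}{\sqrt{2\pi}}\,\phi(z)\phi(z')\sum_{j=0}^{q-2}\frac{(zz')^j}{j!},\qquad \phi(z)=e^{-z^2/2}\operatorname{erfc}\big(\sqrt2\,|\operatorname{Im}z|\big)^{1/2}.$$

By the Pfaffian formula, the first two correlation functions in the open upper half-plane satisfy

$$\rho_1(z)=|\mathcal K(z,\bar z)|\le\frac1\pi,\qquad |\rho_2(z,z')-\rho_1(z)\rho_1(z')|\le|\mathcal K(z,z')|^2+|\mathcal K(z,\bar z')|^2. \tag{2.1}$$

*Schur form* [11]. Condition on $\Lambda(G)$, and order the real eigenvalues and conjugate pairs by any rule that depends only on $\Lambda(G)$. (The Jacobian of the real Schur decomposition does not depend on the order.) Up to orthogonal similarity, $G$ is then distributed as a quasi-triangular matrix with independent $N(0,1)$ entries above the diagonal blocks. The block belonging to $x\pm iy$, $y>0$, is

$$\begin{pmatrix}x&b_1\\-b_2&x\end{pmatrix},\qquad b_1b_2=y^2,\quad b_1\ge b_2>0, \tag{2.2}$$

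where $\vartheta=b_1-b_2$ has density proportional to $\vartheta e^{-\vartheta^2/2}(\vartheta^2+4y^2)^{-1/2}$. Since the last factor is decreasing, $\mathbb E\vartheta^2\le2$.

*Invariant subspaces.* Let $\mu$ be the measure on pairs $(G,\mathcal M)$ defined by $\int F\,d\mu=\mathbb E\sum_{\mathcal M}F(G,\mathcal M)$, where $\mathcal M$ runs over the nonzero proper real invariant subspaces of $G$. If $\dim\mathcal M=j$, write

$$G=Q\begin{pmatrix}G_{11}&G_{12}\\0&G_{22}\end{pmatrix}Q^T,$$

where $Q$ is orthogonal and its first $j$ columns span $\mathcal M$. On such pairs, $\mu$ is a constant multiple of the image of

$$e^{-\|G\|_F^2/2}\prod_{\zeta\in\Lambda(G_{22})}|\det(G_{11}-\zeta I)|\;dG_{11}\,dG_{12}\,dG_{22}\,dQ, \tag{2.3}$$

where $dQ$ is Haar measure. This is the area formula, as in [11, 12]. Tilting $\mathcal M$ by $Z$ changes the $(2,1)$ block to first order by $ZG_{11}-G_{22}Z$, and the product in (2.3) is the modulus of the determinant of this map.

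*Conditioning.* By [1, Theorems 1.6 and 1.7] and the Gaussian norm bound, there is an absolute constant $C_0$ such that for $q\ge16$ and $0<\gamma\le1/2$,

$$\|X\|\le4,\qquad \kappa(X)\le(q/\gamma)^{C_0},\qquad \min_{i\ne j}|\lambda_i(X)-\lambda_j(X)|\ge(\gamma/q)^{C_0} \tag{2.4}$$

with probability at least $1-\gamma-4e^{-2q}$.

For the matrix $X$ and $D=4$, the intensity bounds give

$$\mathbb EN(w)=O(qw+\sqrt q). \tag{2.5}$$

Taking $w=q^{-1/2}$ in Lemma 2.1, we see that the divide and conquer search makes $O(\sqrt q)$ closest eigenvalue computations on average, just as in the model of [14].

## 3. A search that pools its solves

**3.1. The algorithm.** In this subsection $X\in\mathbb C^{q\times q}$ is arbitrary with $\|X\|\le1$ and $q\ge3$. We fix a unit vector $v$ and collect the solves $(X-\nu I)^{-1}v$ in a rational Krylov space $\mathcal V$ [15]. For real $x$ put

$$r(x)=\min_{y\in\mathcal V}\|v-(X-xI)y\|,\qquad \sigma(x)=\min_{y\in\mathcal V,\ \|y\|=1}\|(X-xI)y\|,$$

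with $\sigma=\infty$ if $\mathcal V=\{0\}$. A small value of $\sigma(x)$ shows that $x$ is nearly an eigenvalue, as in [18]. A small value of $r(x)$ shows that $x$ is unlikely to be one if $v$ is random, by reasoning that goes back to Dixon [9]. We place the next shift where neither test applies. Choosing shifts by the size of a residual is also an established idea [10].

**Algorithm 1** Pooled real eigenvalue search

> **Call:** $S\leftarrow$ `Pooled_Search`$(X,J,\eta,\delta)$.
>
> **Input:** $X$, a closed interval $J\subset[-1,1]$ of positive length, and $\eta,\delta\in(0,1]$.
>
> **Output:** A set $S\subset J$ of approximate eigenvalues.
>
> 1. Draw $v$ uniformly from the unit sphere of $\mathbb R^q$. Set $\theta\leftarrow\delta/(2q^{3/2})$ and $\mathcal V\leftarrow\{0\}$.
> 2. **While** $U=\{x\in J: r(x)>\theta,\ \sigma(x)>\eta\}$ is nonempty, draw $\nu$ uniformly from $U$ and add $(X-\nu I)^{-1}v$ to $\mathcal V$.
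> 3. Return $S=\{x\in J:\sigma(x)\le\eta\}$.

Each solve $y$ satisfies $Xy=v+\nu y$, so $r$ and $\sigma$ can be evaluated without further queries. The function $r$ is continuous where $\sigma>0$. Hence $U$ is open in $J$, and $\nu$ is almost surely not an eigenvalue. Since $r(\nu)>0$, every solve enlarges $\mathcal V$. There are therefore at most $q$ solves, even if the bound on $\|X\|$ is violated.

The proof of the second part of the next theorem uses the volume argument for greedy reduced bases of DeVore, Petrova, and Wojtaszczyk [8].

**THEOREM 3.1.** *Let $\|X\|\le1$ and $q\ge3$.*

(i) *Every $x\in S$ satisfies $\sigma_{\min}(X-xI)\le\eta$. With probability at least $1-\delta$, the set $S$ contains every eigenvalue of $X$ in $J$.*

(ii) *Suppose that $X$ is diagonalizable. Let $x_0\in\mathbb R$ and $0<w\le1$. Let $N$ be the number of eigenvalues with $|\lambda-x_0|<2w$, and let $m$ be the least integer with $2^m>100\,\kappa(X)/(w\theta^2\eta^2)$. Then fewer than $2(N+m)$ shifts lie in $[x_0-w,x_0+w]$.*

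*Proof.* (i) The first assertion is immediate. Fix a unit left eigenvector $z$ for each eigenvalue. Its real or imaginary part has norm at least $1/\sqrt2$, and a coordinate of $v$ has density at most $\sqrt{q/(2\pi)}$. Hence $\mathbb P(|z^*v|\le\theta)\le2\sqrt q\,\theta=\delta/q$. With probability at least $1-\delta$, every real eigenvalue $x$ therefore satisfies $r(x)\ge|z^*v|>\theta$, whatever $\mathcal V$ may be. If $x\in J$, termination then forces $\sigma(x)\le\eta$.

(ii) Let $y$ be a new solve, let $y_0$ be its orthogonal projection on the current $\mathcal V$, and put $\Delta=\|y-y_0\|$. The vector $v-(X-\nu I)y_0=(X-\nu I)(y-y_0)$ has norm at most $2\Delta$. Since $\nu\in U$, we obtain $\theta<2\Delta$ and $\eta\|y_0\|\le1+2\Delta$. Consequently

$$\operatorname{dist}\big(y/\|y\|,\mathcal V\big)\ge\theta\eta/5. \tag{3.1}$$

For $|\nu-x_0|\le w$ and $|\lambda-x_0|\ge2w$ we have

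$$\Big|\frac1{\lambda-\nu}-\sum_{j=0}^{m-1}\frac{(\nu-x_0)^j}{(\lambda-x_0)^{j+1}}\Big|\le\frac{2^{-m}}w .$$

Also $\|y\|\ge1/2$. Thus all normalized solves with shifts in $[x_0-w,x_0+w]$ lie within $\omega=2^{1-m}\kappa(X)/w$ of one subspace of dimension at most $k=N+m$. This subspace is spanned by the $N$ nearby eigenvectors and the $m$ Taylor coefficients of the remaining part of $(X-\nu I)^{-1}v$.

Suppose that there are $2k$ such normalized solves, and take them as the columns of a matrix. By (3.1), the product of its singular values is at least $(\theta\eta/5)^{2k}$. The squares of the largest $k$ sum to at most $2k$, and the squares of the others sum to at most $2k\omega^2$. By the arithmetic-geometric mean inequality, the product is at most $(2\omega)^k$. Hence $\theta^2\eta^2/25\le2\omega$, contrary to the choice of $m$. ∎

**3.2. Average case.** We now return to the Gaussian model.

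**COROLLARY 3.2 (average case upper bound).** *Fix $p>1/2$. For large $q$, $\varepsilon\ge q^{-p}$, and $0<\delta\le1/2$,*

$$\mathcal Q(q,\varepsilon,\delta)=O\Big(\min\big\{q,\sqrt{q\log(q/\delta)}\big\}\Big),$$

*with a constant depending only on $p$. Solves with real shifts and one right-hand side suffice.*

*Proof.* Almost surely, $q$ solves with fixed distinct real shifts and one random right-hand side span the whole space, and so determine $X$. This settles the case $\delta\le e^{-q}$.

Otherwise put $L=\log(q/\delta)$ and apply (2.4) with $\gamma=\delta/(4q)$. Outside an event of probability at most $\delta/(2q)$, the matrix $X'=X/4$ has norm at most $1$, eigenvector condition number at most $\kappa_0$, and eigenvalue gaps at least $g$. Here $\kappa_0$ and $g$ are known numbers, and $\log\kappa_0$ and $\log(1/g)$ are $O(L)$. Put $\varepsilon'=\min\{\varepsilon/4,g/5\}$ and call `Pooled_Search`$(X',[-1,1],\varepsilon'/\kappa_0,\delta/2)$.

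By the Bauer–Fike theorem, each point of $S$ is within $\varepsilon'$ of an eigenvalue of $X'$. That eigenvalue is real, because a nonreal one is at distance at least $g$ from its conjugate. Points near the same eigenvalue are at most $2\varepsilon'$ apart, and points near different ones are at least $3\varepsilon'$ apart. We take one point from each cluster and multiply it by $4$. By Theorem 3.1(i), the resulting list is $\varepsilon$-correct with probability at least $1-\delta$.

To count the solves, let $w=\min\{1,\sqrt{L/q}\}$ and cover $[-1,1]$ by $\lceil1/w\rceil$ adjacent intervals of length $2w$. In Theorem 3.1(ii) we have $m=O(L)$, and each eigenvalue is counted for at most two intervals. By (2.5), the expected number of solves is

$$O(qw+\sqrt q+L/w)=O(\sqrt{qL}).$$

The exceptional event adds less than one to this expectation, since there are never more than $q$ solves. ∎

## 4. A lower bound for all search strategies

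In this section an algorithm may give up instead of returning a list. The next theorem shows that an algorithm which is often right after few queries must also be wrong with appreciable probability.

**THEOREM 4.1.** *For every $\beta\in(0,1)$ there are $c,C,q_0>0$ with the following property. Let $q\ge q_0$ and $1\le d\le cq$, and let $X$ have independent real $N(0,1/q)$ entries. Consider an algorithm that makes at most $d$ queries. Let $P_{\rm right}$ be the probability that it returns a $(q\log q)^{-1/2}$-correct list, and $P_{\rm wrong}$ the probability that it returns any other list. Then*

$$P_{\rm wrong}\ \ge\ \frac{\sqrt q}{\log q}\;e^{-C(1+d^2/q)}\,\max\{P_{\rm right}-\beta,0\}^2. \tag{4.1}$$

The right-hand side of (4.1) is convex in $P_{\rm right}$, so we may fix the seed and assume that the algorithm is deterministic. We rescale and work with $G=\sqrt q\,X$, for which the required accuracy is

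$$\epsilon=(\log q)^{-1/2}.$$

The letters $c$ and $C$ denote positive constants that depend only on $\beta$ and may change from line to line. Throughout, $q$ is large.

We first find the distribution of $G$ given the answers. Next we show that most small groups of eigenvalues near the real axis have an invariant subspace that the algorithm has not exhausted. We then modify $G$ within such a subspace so that the answers stay the same and the output becomes wrong.

**4.1. What the queries reveal.** Split each product, and each solve with a real shift, into two queries with real vectors. Every answer other than "singular" then supplies a real matrix $W$ together with $GW$:

- for a product, $W=u$;
- for a solve with a real shift, $W=y$;
- for a solve with a nonreal shift, $W=[\operatorname{Re}y\ \ \operatorname{Im}y]$.

For a solve we have

$$GW=W\Theta+U_0, \tag{4.2}$$

where $\Theta$ and $U_0$ are real and determined by the query. The matrix $\Theta$ is either the scalar $\nu$ or a $2\times2$ matrix with eigenvalues $\nu,\bar\nu$.

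Let $\mathcal Y\subset\mathbb R^q$ be the span of the columns of all the matrices $W$. The answers determine $\mathcal Y$ and the action of $G$ on it. Call a solve *productive* if it enlarges $\mathcal Y$. Let $\Sigma$ be the multiset of the shifts of the productive solves, together with the conjugates of the nonreal ones. Then $\dim\mathcal Y\le2d$ and $|\Sigma|\le2d$.

**LEMMA 4.2.** *Let $4d+1<q$. The measure $\mu$ is a mixture of measures carried by affine spaces, called fibers, of the form*

$$\{(G_0+E,\mathcal M):\ \operatorname{range}E\subset\mathcal M,\ E\mathcal Y=0\}.$$

*Almost all matrices of a fiber produce the same answers, and $\mathcal Y$ is the space determined by those answers. The measure on the fiber has Lebesgue density proportional to*

$$f(G)=e^{-\|G\|_F^2/2}\prod_{\zeta\in\Omega}\big|\det(G|_{\mathcal M}-\zeta I)\big|. \tag{4.3}$$

*Here the multiset $\Omega$ consists of $\Sigma$ and the eigenvalues of $G$ on $\mathbb R^q/\mathcal M$, and it is constant on the fiber.*

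*Proof.* Fix $1\le j\le q$ and fix the last $q-j$ rows of $G$ to be $(0\ \ G_{22})$. Let the first $j$ rows $T=(G_{11}\ \ G_{12})$ have a density $f_0$. Assume for the moment the following:

(∗) Almost surely, each productive solve increases $\dim\mathcal Y$ by the number of columns of its $W$.

We claim that, given the answers so far, $T$ has density proportional to

$$f_0(T)\prod_{\nu\in\Sigma}|\det(G_{11}-\nu I)|$$

on the affine space $\mathcal S$ of all $T$ for which $G$ has the observed action on $\mathcal Y$.

We argue by induction on the number of queries. Given the earlier answers, the next query is fixed. A product is an affine function of $T$, so conditioning on it merely restricts the density.

For a solve, $\det(G-\nu I)$ is a polynomial on $\mathcal S$. If it vanishes identically, the answer is constant. Otherwise it vanishes on a null set, which we discard. The condition $u\in(G-\nu I)(\mathcal Y+i\mathcal Y)$ holds either everywhere on $\mathcal S$ or nowhere. In the first case the answer is again constant. In the second case the solve is productive.

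For a productive solve, the last $q-j$ rows of $W$ are fixed by $G_{22}$. Let $W_1$ consist of the first $j$ rows. Differentiating (4.2) gives

$$G_{11}\dot W_1-\dot W_1\Theta=-\dot TW,\qquad \dot T\mathcal Y=0.$$

Let $P$ be the orthogonal projector on $\mathcal Y^\perp$. The map $\dot T\mapsto\dot TW$ has normal Jacobian $\det(W^TPW)^{j/2}$. This is positive by (∗), and it is constant on each level set of $W_1$. The map on the left has determinant of modulus $\prod_{\zeta\in\Lambda(\Theta)}|\det(G_{11}-\zeta I)|$. By the coarea formula, conditioning on $W_1$ multiplies the density by this product. The level set is the new space $\mathcal S$ with the zeros of the product removed. This proves the claim.

We next verify (∗) for $j=q$, along with the same induction. The only way it can fail is that a solve with a nonreal shift adds exactly one dimension. In that case $y=e^{i\varphi}a+y_0$ with $a\in\mathbb R^q\setminus\mathcal Y$ and $y_0\in\mathcal Y+i\mathcal Y$, so

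$$Ga-\nu a=e^{-i\varphi}\big(u-(G-\nu I)y_0\big).$$

On $\mathcal S$ the right-hand side depends only on $(\varphi,y_0)$. Its imaginary part determines $a$, and its real part then determines $Ga$. Thus $G$ lies in a smooth family of affine subspaces of codimension $q$ in $\mathcal S$, indexed by at most $4d+1<q$ real parameters. Their union is a null set, so (∗) holds for almost every $G$.

A null set of matrices is also null for $\mu$. Therefore (∗) holds under (2.3) for almost every fixed $(Q,G_{22})$. Applying the claim in the basis $Q$, with $f_0$ taken from (2.3), proves the lemma. ∎

**4.2. Unexhausted invariant subspaces.** Put

$$t=C_2\big(1+d/\sqrt q\big),\qquad R=C_1t,\qquad C_1=30/\beta,$$

where $C_2\ge1$ is a large constant depending on $\beta$. Once $C_2$ is fixed, we take the constant $c$ in Theorem 4.1 so small that $R\le\sqrt q/4$ and $4d+1<q$.

For each integer $k$ such that $x_k=4kR$ satisfies $|x_k|\le\sqrt q/4$, the *$k$th cell* is the open disk with center $x_k$ and radius $t$. The number $K$ of cells is at least $\sqrt q/(16R)$. Let $\mathcal M_k$ be the real invariant subspace belonging to the eigenvalues in the $k$th cell, and let $n_k$ be its dimension. Finally, define

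$$\psi(z)=\frac{t^4}{(t^2+|z|^2)^2}+\frac{\epsilon^2t^2}{t^2+|z|^2}.$$

**LEMMA 4.3.** *Choose a cell $k$ uniformly at random, independently of $G$. If $C_2$ is large enough, the following all hold with probability at least $1-\beta$:*

(a) *$t^2/2\le n_k\le2t^2$ and $\|(G-x_kI)|_{\mathcal M_k}\|\le R$;*

(b) *$\mathcal M_k$ contains a unit vector at distance at least $1/\sqrt2$ from $\mathcal Y$;*

(c) *at most $Ct$ real eigenvalues lie within $4R$ of $x_k$;*

(d) *$\sum_{\zeta\in\Lambda(G)\cup\Sigma}\psi(\zeta-x_k)\le Ct^2$, the sum being taken with multiplicity.*

*Proof.* We bound five failure probabilities by $\beta/5$ each.

*The dimension.* All cells lie in $|z|\le\sqrt q/2$. There, replacing the sum in $\mathcal K$ by $e^{zz'}$ changes $\mathcal K$ by at most $e^{-cq}$. We have

$$|\phi(z)|\le Ce^{-|z|^2/2}(1+|\operatorname{Im}z|)^{-1/2},\qquad |z-z'|\le|z-\bar z'|+2\min\{|\operatorname{Im}z|,|\operatorname{Im}z'|\}.$$

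It follows that

$$|\mathcal K(z,z')|\le C\big(1+|z-\bar z'|\big)e^{-|z-\bar z'|^2/2}+e^{-cq},$$

with absolute constants. By (2.1), the number of eigenvalues in the open upper half of a cell has variance $O(t^2)$. Moreover, $\rho_1(z)\to1/\pi$ uniformly in this region as $\operatorname{Im}z$ and $q$ tend to infinity, so the mean is $(1/2+o(1))t^2$ for large $t$ and $q$. The expected number of real eigenvalues in the cell is at most $2t$. Chebyshev's and Markov's inequalities now give the bounds on $n_k$ if $C_2$ is large.

*The norm.* Condition on a spectrum with $n_k\le2t^2$, and put the eigenvalues of the cell first in the Schur form. Let $T_k$ be the leading block. By (2.2), $T_k-x_kI$ is the sum of three matrices:

- a normal matrix of norm at most $t$;
- a block diagonal matrix of norm at most the largest $\vartheta$, whose mean is at most $\sqrt{n_k}$;
- the Gaussian part above the diagonal blocks.

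The third is a conditional expectation of a full $n_k\times n_k$ Gaussian matrix, so its expected norm is at most $2\sqrt{n_k}$. Hence $\mathbb E\|T_k-x_kI\|\le6t$, and the norm exceeds $R$ with probability at most $\beta/5$.

*The distance from $\mathcal Y$.* Call a cell *regular* if it satisfies (a), and let $P_k$ be the orthogonal projector on $\mathcal M_k$. For $k\ne l$, put cell $k$ first and cell $l$ second in the Schur form, so that the leading block is

$$\begin{pmatrix}T_k&H\\0&T_l'\end{pmatrix}.$$

Then $\mathcal M_l$ has an orthonormal basis $\binom{Z_1}{Z_2}$ in these coordinates, and $\operatorname{tr}(P_kP_l)=\|Z_1\|_F^2$. If $T_l$ represents $G|_{\mathcal M_l}$ in this basis, then $T_kZ_1+HZ_2=Z_1T_l$, that is,

$$(x_k-x_l)Z_1=Z_1(T_l-x_lI)-(T_k-x_kI)Z_1-HZ_2 .$$

If both cells are regular, this gives $\|Z_1\|_F\le\|H\|_F/(2R|k-l|)$, because $\|Z_2\|\le1$. Given the spectrum, $\mathbb E\|H\|_F^2=n_kn_l$. Therefore

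$$\mathbb E\sum_{k,l\ \mathrm{regular}}\operatorname{tr}(P_kP_l)\le2Kt^2+\sum_{k\ne l}\frac{t^2}{(k-l)^2}\le6Kt^2. \tag{4.4}$$

Suppose that $K'$ regular cells violate (b), and let $\Pi$ be the sum of their projectors. Let $P_{\mathcal Y}$ be the orthogonal projector on $\mathcal Y$. Each of these cells has $\operatorname{tr}(P_kP_{\mathcal Y})\ge n_k/2\ge t^2/4$, so

$$K't^2/4\le\operatorname{tr}(\Pi P_{\mathcal Y})\le\sqrt{2d}\,\|\Pi\|_F .$$

The terms in (4.4) are nonnegative, so $\mathbb E\|\Pi\|_F^2\le6Kt^2$. We conclude that

$$\mathbb EK'/K\le14\sqrt{d/(Kt^2)}\le56\sqrt{C_1/C_2},$$

which is at most $\beta/5$ if $C_2$ is large.

*The counts.* Part (c) follows from Markov's inequality. For (d), the intensity bounds show that the eigenvalues within $\sqrt q$ of $x_k$ contribute at most $Ct^2(1+\epsilon^2\log q)\le Ct^2$ in expectation. Each of the others contributes at most $2t^2/q$. For every complex $\nu$ we have $\sum_k\psi(\nu-x_k)\le C$, so the shifts contribute at most $Cd/K\le Ct^2$ on average over $k$. Markov's inequality completes the proof. ∎

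**4.3. Changing one sign.** Given a pair $(G,\mathcal M)$ with $\mathcal M\not\subset\mathcal Y$, let $a$ be a unit vector of $\mathcal M$ farthest from $\mathcal Y$. We select it by a Borel rule that depends only on the two subspaces. Put

$$b=\frac{(I-P_{\mathcal Y})a}{\|(I-P_{\mathcal Y})a\|^2},$$

so that $b\perp\mathcal Y$ and $b^Ta=1$. For real $x$ and $s$ define

$$G_s=G+s\,(G-xI)\,ab^T,\qquad\text{so that}\qquad G_s-xI=(G-xI)(I+s\,ab^T). \tag{4.5}$$

The vectors $a$ and $b$ are constant almost everywhere on a fiber of Lemma 4.2. With these constant values, $G\mapsto G_s$ is an affine map of the fiber into itself. Its linear part $E\mapsto E(I+s\,ab^T)$ acts on $\dim\mathcal M$ rows, each ranging over $\mathcal Y^\perp$. Its determinant is therefore

$$(1+s)^{\dim\mathcal M}. \tag{4.6}$$

Let $\Gamma$ be the set of multiples of $5\epsilon$ in $[-\sqrt q,\sqrt q]$. For $x\in\Gamma$, let $\mathcal F_x$ be the set of pairs $(G,\mathcal M)$ with $\mathcal M\not\subset\mathcal Y$ that satisfy the following conditions, where $C_3$ is a sufficiently large constant:

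(F1) The algorithm returns a correct list on $G$, and no real eigenvalue of $G$ is within $2\epsilon$ of $x$.

(F2) $\|(G-xI)|_{\mathcal M}\|\le4R$ and $\|b\|\le\sqrt2$.

(F3) $|b^T(G-xI)a|\le C_3\epsilon t$.

(F4) $\sum_{\zeta\in\Lambda(G)\cup\Sigma}\psi(\zeta-x)\le C_3t^2$.

Condition (F3) says that (4.5) nearly preserves the trace. This will limit the influence of distant eigenvalues on the density (4.3).

Suppose that the algorithm returns a correct list and that cell $k$ satisfies (a)–(d). We show that $(G,\mathcal M_k)\in\mathcal F_x$ for some $x\in\Gamma$. By (a) and (b), $\|b\|\le\sqrt2$, and $\xi=b^TGa$ is within $\sqrt2R$ of $x_k$. With $C$ as in (c), consider the $\lfloor Ct\rfloor+1$ multiples of $5\epsilon$ nearest to $\xi$. They are within $O(\epsilon t)$ of $\xi$. For large $q$ they therefore lie within $3R$ of $x_k$ and belong to $\Gamma$. A real eigenvalue is within $2\epsilon$ of at most one of them, so by (c) one of them, $x$, satisfies (F1). It also satisfies (F2) and (F3). Finally, (F4) follows from (d), since $\psi(\zeta-x)\le C\psi(\zeta-x_k)$.

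Different cells give different subspaces, so Lemma 4.3 yields

$$\sum_{x\in\Gamma}\mu(\mathcal F_x)\ge K\,(P_{\rm right}-\beta). \tag{4.7}$$

**LEMMA 4.4.** *Let $(G,\mathcal M)\in\mathcal F_x$ with $f(G)>0$.*

(i) *For $|s|\le3$, the matrix $G_s$ has at most $Ct^2$ eigenvalues within $21R$ of $x$, and they include all eigenvalues of $G_s|_{\mathcal M}$.*

(ii) *We have $\det(xI-G_s)=(1+s)\det(xI-G)$. If $|s|\le3$ and $x'$ is real with $|x'-x|>21R$, then $\det(x'I-G_s)$ and $\det(x'I-G)$ have the same sign.*

(iii) *We have*

$$\int_2^3\sqrt{f(G_s)f(G_{-s})}\,ds\ \ge\ e^{-Ct^2}f(G).$$

*Proof.* By (4.5) and (F2),

$$\|(G_s-xI)|_{\mathcal M}\|\le4R(1+3\sqrt2)<21R.$$

The eigenvalues on $\mathbb R^q/\mathcal M$ do not depend on $s$. Hence the number of eigenvalues within $21R$ of $x$ does not depend on $s$ either. It is at most $Ct^2$ by (F4), because $\psi(z)\ge c$ for $|z|\le21R$. This proves (i).

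The identity in (ii) follows from (4.5). For the statement about $x'$, note that $\det(x'I-G_s|_{\mathcal M})$ does not vanish for $|s|\le3$.

For (iii), write $B=G|_{\mathcal M}$. For $\zeta\in\Omega$,

$$\frac{\det(G_s|_{\mathcal M}-\zeta I)}{\det(B-\zeta I)}=1+s\,h(\zeta),\qquad h(\zeta)=b^T(B-\zeta I)^{-1}(B-xI)a .$$

The terms linear in $s$ cancel when we combine $s$ and $-s$:

$$\frac{f(G_s)f(G_{-s})}{f(G)^2}=\exp\big(-s^2\|(G-xI)a\|^2\|b\|^2\big)\prod_{\zeta\in\Omega}\big|1-s^2h(\zeta)^2\big|. \tag{4.8}$$

For $|s|\le3$ the first factor is at least $e^{-288R^2}$. For $|\zeta-x|\ge8R$, conditions (F2) and (F3) give

$$|h(\zeta)|=\Big|\sum_{j\ge1}\frac{b^T(B-xI)^ja}{(\zeta-x)^j}\Big|\le\frac{C_3\epsilon t}{|\zeta-x|}+\frac{CR^2}{|\zeta-x|^2}.$$

Since $\psi(z)\ge c$ for $|z|\le8R$, it follows that for all $\zeta\in\Omega$,

$$\min\{1,|h(\zeta)|^2\}\le C\psi(\zeta-x). \tag{4.9}$$

Furthermore, every complex number $h$ satisfies

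$$\int_2^3\log|1-s^2h^2|\,ds\ge-C\min\{1,|h|^2\}. \tag{4.10}$$

Indeed, if $|h|\le1/6$, the integrand is at least $-18|h|^2$. If $|h|>1/6$, write $|1\pm sh|=|h|\,|s\pm1/h|$ and use $\int_2^3\log|s-z|\,ds\ge-\log(2e)$, which holds for all $z\in\mathbb C$.

By (4.9), (4.10), and (F4), the logarithm of (4.8) has integral at least $-Ct^2$ over $[2,3]$. Jensen's inequality gives (iii). ∎

**4.4. Counting the errors.** Suppose that the algorithm returns a list $(\hat\lambda_i)$ on a matrix $G$. Call a real number $x'$ a *discrepancy* if it is at distance more than $\epsilon$ from every $\hat\lambda_i$ and

$$\operatorname{sign}\det(x'I-G)\ne(-1)^{\#\{i:\ \hat\lambda_i>x'\}}.$$

A correct list has no discrepancies. The remaining step is a switching argument of Peierls type. The discrepancies of a modified matrix show where it was modified, so modifications at distant points produce different errors.

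*Proof of Theorem 4.1.* For $x\in\Gamma$, let $\mathcal W_x$ be the event that a list is returned, $x$ is a discrepancy, and all discrepancies are within $21R$ of $x$. A matrix belongs to $\mathcal W_x$ for at most $Ct/\epsilon$ points $x\in\Gamma$, and only if its list is incorrect. Hence

$$\sum_{x\in\Gamma}\mathbb P(\mathcal W_x)\le\frac{Ct}\epsilon\,P_{\rm wrong}. \tag{4.11}$$

Let $\mathcal H_x$ be the set of pairs that have the property in Lemma 4.4(i), and let $\mathcal H_x'$ be the subset on which the matrix lies in $\mathcal W_x$. An invariant subspace of a matrix with simple eigenvalues is determined by a set of eigenvalues. Therefore

$$\mu(\mathcal H_x)\le2^{Ct^2},\qquad \mu(\mathcal H_x')\le2^{Ct^2}\,\mathbb P(\mathcal W_x).$$

Fix $s\in[2,3]$. The map $G\mapsto G_s$ sends $\mathcal F_x$ into $\mathcal H_x$. The map $G\mapsto G_{-s}$ is an affine bijection of each fiber, so by Lemma 4.2 it almost everywhere preserves the answers, and with them the list. By (F1), this list is correct for $G$ and has no entry within $\epsilon$ of $x$. Since $1-s<0$, Lemma 4.4(ii) shows that $G_{-s}\in\mathcal W_x$. Thus $G\mapsto G_{-s}$ sends almost all of $\mathcal F_x$ into $\mathcal H_x'$.

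By (4.6), both maps have determinant of modulus at least one. Changing variables in each fiber, we obtain

$$\int_{\mathcal F_x}\frac{f(G_s)}{f(G)}\,d\mu\le\mu(\mathcal H_x),\qquad \int_{\mathcal F_x}\frac{f(G_{-s})}{f(G)}\,d\mu\le\mu(\mathcal H_x').$$

Lemma 4.4(iii) and the Cauchy–Schwarz inequality now give

$$\mu(\mathcal F_x)\le e^{Ct^2}\int_2^3\!\int_{\mathcal F_x}\frac{\sqrt{f(G_s)f(G_{-s})}}{f(G)}\,d\mu\,ds\le e^{Ct^2}\sqrt{\mathbb P(\mathcal W_x)} .$$

We sum over the at most $\sqrt q/\epsilon$ points of $\Gamma$ and apply the Cauchy–Schwarz inequality again. By (4.7) and (4.11),

$$K\,(P_{\rm right}-\beta)\le e^{Ct^2}\Big(\frac{\sqrt q}{\epsilon}\cdot\frac{Ct}{\epsilon}\,P_{\rm wrong}\Big)^{1/2}.$$

Recall that $K\ge c\sqrt q/t$, $\epsilon^2=1/\log q$, and $1\le t^2\le C(1+d^2/q)$. Absorbing the powers of $t$ in the exponential gives (4.1). ∎

**COROLLARY 4.5 (optimal average cost).** *Fix $p>1/2$. For large $q$, relation (1.2) holds for all $0<\delta\le1/2$ and $q^{-p}\le\varepsilon\le(q\log q)^{-1/2}$, with constants depending only on $p$. Moreover, an algorithm limited to $o(\sqrt{q\log q})$ queries returns a $(q\log q)^{-1/2}$-correct list with probability tending to zero.*

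*Proof.* The upper bound is Corollary 3.2. For the lower bound, consider an algorithm with error probability at most $\delta$ that makes $\bar d$ queries on average. Let it give up when it would exceed $d=\lfloor4\bar d\rfloor+1$ queries. By Markov's inequality, $P_{\rm right}\ge1/4$, while $P_{\rm wrong}\le\delta$. Theorem 4.1 with $\beta=1/8$ shows that either $d>cq$ or

$$C\Big(1+\frac{d^2}q\Big)\ge\log\frac{\sqrt q}{64\,\delta\log q}.$$

For large $q$, the second alternative gives $d^2\ge cq\log(q/\delta)$. This proves (1.2).

If $d=o(\sqrt{q\log q})$, then the factor multiplying $\max\{P_{\rm right}-\beta,0\}^2$ in (4.1) tends to infinity. Hence $\limsup P_{\rm right}\le\beta$ for every $\beta>0$. ∎

## 5. Concluding remarks

On a real Gaussian matrix, the divide and conquer search makes $O(\sqrt q)$ closest eigenvalue computations on average. Any implementation by products and shifted solves that is correct with probability at least $1/2$, in the sense of Corollary 4.5, must make on average at least a constant times $\sqrt{\log q}$ queries for each of them. Algorithm 1 shows that the total need not be larger in order.

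**5.1. The distance to uncontrollability.** Theorem 3.1 also applies to the eigenvalue model of [14]. Suppose that $\|X\|\le1$, that $\kappa(X)\le\kappa_0$, and that the eigenvalues are independent and uniform in the disk of radius $\varrho$ about the origin. Put $L=\log(q\kappa_0/(\varrho\eta\delta))$ and assume $L\le q$.

Divide $[-\varrho,\varrho]$ into $\lceil\sqrt{q/L}\,\rceil$ equal intervals, and run Algorithm 1 on each with the same $v$. By Theorem 3.1(ii), each run makes $O(L+N)$ solves, where $N$ is binomial with mean at most $4L$. The expected total is $O(\sqrt{qL})$, with the guarantee of Theorem 3.1(i). For $q=2n^2$ and a cost of $O(n^3)$ per solve, the solves take $O(n^4\sqrt L)$ operations on average, with no assumption on the convergence of an inner iteration.

As noted in [14], the eigenvalues of $\mathcal A$ need not follow this model. Our lower bound likewise concerns the extraction of real eigenvalues from an unstructured matrix. It does not restrict methods for the distance to uncontrollability that use the Kronecker structure of $\mathcal A$ in other ways.

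**5.2. Limits of the analysis.** All results assume exact arithmetic and count only queries. We have not studied Algorithm 1 in floating point arithmetic, and the constants in (1.2) are far apart.

The lower bound does not cover products or solves with $X^T$. The modification (4.5) preserves the action of $G$ on $\mathcal Y$, but not the action of $G^T$ on a second subspace. We do not know whether access to the transpose changes the order in (1.2).

## REFERENCES

[1] J. Banks, J. Garza-Vargas, A. Kulkarni, and N. Srivastava, *Overlaps, eigenvalue gaps, and pseudospectrum under real Ginibre and absolutely continuous perturbations*, arXiv:2005.08930, 2020.

[2] J. Banks, J. Garza-Vargas, and N. Srivastava, *Global convergence of Hessenberg shifted QR III: Approximate Ritz values via shifted inverse iteration*, arXiv:2205.06804, 2022.

[3] A. Borodin and C. D. Sinclair, *The Ginibre ensemble of real random matrices and its scaling limits*, Comm. Math. Phys., 291 (2009), pp. 177–224.

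[4] M. Braverman, E. Hazan, M. Simchowitz, and B. Woodworth, *The gradient complexity of linear regression*, in Proceedings of the Conference on Learning Theory, 2020.

[5] J. V. Burke, A. S. Lewis, and M. L. Overton, *Pseudospectral components and the distance to uncontrollability*, SIAM J. Matrix Anal. Appl., 26 (2004), pp. 350–361.

[6] S. Chewi, J. de Dios Pont, J. Li, C. Lu, and S. Narayanan, *Query lower bounds for log-concave sampling*, arXiv:2304.02599, 2023.

[7] M. Dereziński, E. N. Epperly, and R. A. Meyer, *The matrix-vector complexity of $Ax=b$*, arXiv:2602.04842, 2026.

[8] R. DeVore, G. Petrova, and P. Wojtaszczyk, *Greedy algorithms for reduced bases in Banach spaces*, Constr. Approx., 37 (2013), pp. 455–466.

[9] J. D. Dixon, *Estimating extremal eigenvalues and condition numbers of matrices*, SIAM J. Numer. Anal., 20 (1983), pp. 812–814.

[10] V. Druskin, C. Lieberman, and M. Zaslavsky, *On adaptive choice of shifts in rational Krylov subspace reduction of evolutionary problems*, SIAM J. Sci. Comput., 32 (2010), pp. 2485–2496.

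[11] A. Edelman, *The probability that a random real Gaussian matrix has $k$ real eigenvalues, related distributions, and the circular law*, J. Multivariate Anal., 60 (1997), pp. 203–232.

[12] A. Edelman, E. Kostlan, and M. Shub, *How many eigenvalues of a random matrix are real?*, J. Amer. Math. Soc., 7 (1994), pp. 247–267.

[13] M. Gu, *New methods for estimating the distance to uncontrollability*, SIAM J. Matrix Anal. Appl., 21 (2000), pp. 989–1003.

[14] M. Gu, E. Mengi, M. L. Overton, J. Xia, and J. Zhu, *Fast methods for estimating the distance to uncontrollability*, SIAM J. Matrix Anal. Appl., 28 (2006), pp. 477–502.

[15] A. Ruhe, *Rational Krylov sequence methods for eigenvalue computation*, Linear Algebra Appl., 58 (1984), pp. 391–405.

[16] M. Simchowitz, A. El Alaoui, and B. Recht, *Tight query complexity lower bounds for PCA via finite sample deformed Wigner law*, in Proceedings of the 50th ACM Symposium on Theory of Computing, 2018.

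[17] H.-J. Sommers and W. Wieczorek, *General eigenvalue correlations for the real Ginibre ensemble*, J. Phys. A, 41 (2008), 405003.

[18] K.-C. Toh and L. N. Trefethen, *Calculation of pseudospectra by the Arnoldi iteration*, SIAM J. Sci. Comput., 17 (1996), pp. 1–15.
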